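\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Het}{\mathrm{Het}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\ImpH}{\mathrm{Imp}^{\mathrm{H}}}
\newcommand{\ImpB}{\mathrm{Imp}^{\mathrm{B}}}
\newcommand{\rate}{\mathcal{E}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\title{No Blind Spots: Sharp Guarantees for Interpretable Causal Forests in Additive Models with Many Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
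\maketitle

\begin{abstract}
In an observational study, a feature can matter because it changes the treatment effect or because it confounds it. The interpretable causal forest of Ihlo and Behr addresses both roles by splitting on the larger of a heterogeneity criterion and a bias criterion. Its existing theory treats one population split, one feature and one change point, and concerns two model components that the algorithm does not compute. We strengthen the local extremum in that theory to a unique global one, and show that the criterion actually used can nevertheless prefer a wrong split. We then prove a guarantee for the actual criterion. For independent features, additive outcomes of bounded variation and propensities that include additive models with an unknown link, the squared treatment effect error in any node is at most a constant times the fourth root of the best criterion value. The constant does not depend on the dimension, the exponent is sharp, and neither criterion has this property alone. For step functions the bound is linear. With a threshold stopping rule, this gives finite-sample consistency of the greedy tree and forest, and of their heterogeneity importance scores, with no propensity estimate. In sparse additive change point models, the squared error and the error in locating effect and confounding change points are of order $1/N$ up to logarithms.
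\end{abstract}

\emph{Keywords:} causal trees, confounding, change points, feature importance, additive models

\section{Introduction}
A physician choosing a therapy needs to know how well it works for a given patient, and which characteristics of the patient make the difference. With observational data the second question is delicate. A feature that affects both treatment assignment and outcome has to be adjusted for, although it may have no influence on the treatment effect.

\citet{ihlo} proposed the interpretable causal tree and forest (IntCT and IntCF) to tell these roles apart. Each node predicts by a difference in means. A candidate split receives a heterogeneity score, which compares the two children, and a bias score, which compares their average with the parent. The tree maximizes the larger score.

Their main result (Theorem~6) concerns a single feature with a single change point $\gamma$. The model is written as the sum of a component with constant effect and a component without bias. The population bias criterion of the first has a global extremum at $\gamma$, and the population heterogeneity criterion of the second has a local one. Finite samples, more general models, simultaneous confounders, the validation step and consistency are listed there as open problems. We address all five within additive models.
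\begin{enumerate}
\item In the original model, the local extremum is global and unique. However, the combined criterion of the full model need not be maximized at $\gamma$ (Theorem~\ref{thm:global}).
\item In any dimension and at any node, the combined criterion controls both the remaining heterogeneity and the remaining bias (Theorem~\ref{thm:main}), with optimal exponents (Proposition~\ref{prop:sharp}). This is our main result.
\item The fitted tree estimates the treatment effect, gives asymptotically no heterogeneity importance to pure confounders, and locates change points (Theorem~\ref{thm:sample}).
\end{enumerate}

\subsection{Previous Theory for Tree-based Methods}
The consistency theory of \citet{wager} assumes a fixed dimension, Lipschitz outcome means, balanced splits and a positive chance of splitting on every feature. Confounding disappears there because the leaves shrink in all directions. \citet{athey} remove confounding by centering outcome and treatment with auxiliary forests, and the consistent importance measure of \citet{benard} builds on this step. \citet{yi} combine fitted outcome regressions with iteratively recomputed balancing weights. For smooth additive outcomes and an additive step propensity in fixed dimension, they recover the propensity thresholds and estimate the average treatment effect consistently. The tree studied here uses no forced splits, auxiliary regressions or weights, and its target is the conditional effect.

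Our closest methodological predecessors concern regression trees. \citet{klusowski} bound the variance of an additive function in a node by its total variation times the square root of the best impurity decrease. A linear bound is known as sufficient impurity decrease \citep{chi,mazumder}. Theorem~\ref{thm:main} gives counterparts of both under confounding, where the criterion is a nonlinear function of the data distribution and the square root must be replaced by a fourth root. We also use the idea of stopping at the noise level of the criterion, so that all executed splits are nearly optimal; see \citet{xu}. That impurity importance estimates the variances of additive components in regression is due to \citet{scornet}.

\subsection{What the Bias Criterion Adds: an Illustrative Example}\label{sec:example}
Let $X$ be uniform on $(0,1]$, with propensity $p(x)=1/4+x/2$. Let the mean outcome be $m_1(x)=(x+x^2)/2$ under treatment and $m_0(x)=(3x-x^2)/2$ under control. The effect $\tau(x)=-x(1-x)$ is heterogeneous and has mean $-1/6$.

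Here $m_a$ is the distribution function of $X$ in arm $a$. The mean observed outcome of that arm is therefore $1/2$ overall, $m_a(k)/2$ to the left of a threshold $k$, and $(1+m_a(k))/2$ to its right. The difference in means is $0$ at the root, which is biased, and it is $\tau(k)/2$ in \emph{both} children. Hence the heterogeneity criterion vanishes at every threshold. The signed bias criterion, in contrast, equals $k(1-k)/2$. Our main result shows that, in the models we consider, the two criteria can never be blind together.

\subsection{Outline of Paper}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:algo} specifies the algorithm. Sections~\ref{sec:pop} and~\ref{sec:sample} state the population and finite-sample results. Section~\ref{sec:disc} discusses their scope. All proofs are collected in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Data and Potential Outcomes Model}
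We observe independent copies of $(X,T,Y)$, where $T\in\{0,1\}$ and $Y$ is the potential outcome of the assigned arm. The potential outcomes $Y^{T=0},Y^{T=1}$ are independent of $T$ given $X$. Write
\[
m_a(x)=\E[Y^{T=a}\mid X=x],\quad \tau=m_1-m_0,\quad \mu=\tfrac12(m_0+m_1),\quad p(x)=P(T=1\mid X=x),
\]
and put $p_1=p$, $p_0=1-p$. We keep the first three assumptions of \citet{ihlo}, with the outcome range normalized.
\begin{enumerate}
\item[A1] $X$ is uniform on $(0,1]^d$.
\item[A2] The potential outcomes, and the functions $m_0,m_1$, take values in $[0,1]$.
\item[A3] $\epsilon\le p\le1-\epsilon$ for some $\epsilon>0$.
\end{enumerate}
We drop their fourth assumption, that nodes and splits are independent of the data. Their univariate change point model is replaced by two conditions.
\begin{enumerate}
\item[M1] $m_a(x)=\sum_{j=1}^d m_{a,j}(x_j)$ for $a=0,1$. The corresponding components of $\mu$ and $\tau$ are denoted by $\mu_j$ and $\tau_j$.
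\item[M2] There are functions $\eta_1,\dots,\eta_d$ and $\kappa\ge1$ such that
\[
\kappa^{-1}\bigl(\eta_j(x_j)-\eta_j(x_j')\bigr)\le p(x)-p(x')\le\eta_j(x_j)-\eta_j(x_j')
\]
whenever $x,x'$ differ only in coordinate $j$ and $\eta_j(x_j)\ge\eta_j(x_j')$.
\end{enumerate}
For $d=1$ both conditions are automatic. Condition M2 holds with $\kappa=c_2/c_1$ if $p(x)=\Psi(\sum_j\theta_j(x_j))$ and $0<c_1\le\Psi'\le c_2$ on the relevant interval. It therefore covers additive propensities, and additive logistic propensities satisfying A3.

For an interval $I$, let $v_j(I)$ be the sum of the total variations of $m_{0,j}$, $m_{1,j}$ and $\eta_j$ on $I$. Put $v_j=v_j((0,1])$, and assume $V=\sum_jv_j<\infty$.

In a \emph{step model}, these three functions are constant on the left-open intervals into which a finite set $\Gamma_j\subset(0,1)$ cuts $(0,1]$. We write $K=\sum_j|\Gamma_j|\ge1$, and let $\rho\in(0,1]$ be a lower bound on the distance between two points of the same $\Gamma_j$. If each $\Gamma_j$ contains at most one point $\gamma_j$, we speak of an \emph{additive change point model} and take $\rho=1$. The jumps of $\mu_j,\tau_j,\eta_j$ at $\gamma_j$, left value minus right value, are then called $\alpha_j,\beta_j,q_j$.

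Throughout, $c,C,C_0,C_1,C_2$ are positive constants depending only on $\epsilon$ and $\kappa$. The values of $c$ and $C$ may change between occurrences.

\subsection{Nodes and Splitting Criteria}
A node is a product $A$ of left-open intervals, with volume $|A|>0$. A subscript $A$ indicates conditioning on $X\in A$. The population difference in means is
\[
D(A)=\E_A[Y\mid T=1]-\E_A[Y\mid T=0].
\]
Since $\E_A[Y\mid T=a]=\E_A[p_am_a]/\E_Ap_a$, its bias is
\begin{equation}\label{eq:bias}
b(A):=D(A)-\E_A\tau=\frac{\Cov_A(p,m_1)}{\E_Ap_1}+\frac{\Cov_A(p,m_0)}{\E_Ap_0}.
\end{equation}
The error of predicting $D(A)$ throughout the node consists of heterogeneity and bias:
\[
\Err(A):=\E_A\bigl[(\tau(X)-D(A))^2\bigr]=\Var_A(\tau)+b(A)^2 .
\]
The split $(j,k)$ cuts side $j$ of $A$ at relative position $k\in(0,1)$, giving children $L,R$ with $|L|=k|A|$. The signed criteria of \citet{ihlo} are
\[
\Het(k)=\sqrt{k(1-k)}\,\bigl(D(L)-D(R)\bigr),\qquad \Bias(k)=D(A)-kD(L)-(1-k)D(R).
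\]
We denote the best value of the combined criterion by
\[
\Delta(A)=\sup_{j,k}\ \max\bigl(\Het(k)^2,\Bias(k)^2\bigr).
\]

\section{The Tree and Forest Algorithm}\label{sec:algo}
\subsection{Splitting and Stopping}
We use independent training and validation samples of size $N\ge3$ each. A split is \emph{admissible} if both children contain training observations of both arms. For such a split, compute $\Het$ and $\Bias$ with the training differences in means in place of $D$ and with $n_L/n_A$ in place of $k$, where $n_A$ counts the training observations in $A$. The IntCF criterion is $\widehat\Delta=(n_A/N)\max(\Het^2,\Bias^2)$.

\citet{ihlo} leave the stopping rule open. We fix $\lambda>0$ and $\nu\in[0,1]$, and call an admissible split \emph{significant} if
\[
\widehat\Delta>\lambda+\nu\,n_A/N .
\]
Starting at the root, the tree is built as follows.
\begin{enumerate}
\item A node without a significant split becomes a leaf.
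\item Otherwise, choose a feature that has a significant split, and use a split maximizing $\widehat\Delta$ along that feature. Repeat in both children.
\item In each leaf, let $\hat\tau$ be the difference in means of the validation sample.
\end{enumerate}
Undefined averages and differences in means are set to zero. The choice of feature may depend on the training data and on independent randomness. Taking the best feature gives IntCT. Taking the best feature of a random subset, redrawn if it offers no significant split, gives a tree of the forest.

\subsection{Feature Importance}
Let $P_N$ be the empirical measure of the validation sample, $\widehat D(A)$ its difference in means, and $\langle\phi\rangle_A$ the validation average of $\phi(X)$ in $A$. Put $\hat b(A)=\widehat D(A)-\langle\hat\tau\rangle_A$. The validation criteria of \citet{ihlo} for a split of $A$ are
\begin{align*}
\Het^v(A)&=\sum_{B\in\{L,R\}}P_N(B)\bigl(\langle\hat\tau\rangle_B-\langle\hat\tau\rangle_A\bigr)^2,\\
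\Bias^v(A)&=P_N(A)\hat b(A)^2-P_N(L)\hat b(L)^2-P_N(R)\hat b(R)^2 .
\end{align*}
Their sums over the nodes split along feature $j$ are the unnormalized importance scores $\ImpH_j$ and $\ImpB_j$.

\section{Population-level Analysis of the Splitting Criteria}\label{sec:pop}
\subsection{The Univariate Change Point Model}
Let $d=1$, $\gamma\in(0,1)$ and
\begin{equation}\label{eq:cp}
\mu(x)=\alpha_0+\alpha_1\ind{x\le\gamma},\qquad \tau(x)=\beta_0+\beta_1\ind{x\le\gamma},\qquad p(x)=q_0+q_1\ind{x\le\gamma}.
\end{equation}
Theorem~5 of \citet{ihlo} writes $(\mu,\tau)$ as the sum of two pairs of this form. The first has a constant effect, and the second has $b((0,1])=0$ under the propensity $p$. Let $\Het_{\mathrm H}$ be the heterogeneity criterion of the second pair at the root. Their Theorem~6 shows that $\gamma$ is a local extremum of $\Het_{\mathrm H}$ if $\beta_1\ne0$.

\begin{theorem}\label{thm:global}
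Consider the root node in model~\eqref{eq:cp}, under A1 and A3.
\begin{enumerate}
\item If $\beta_1\ne0$, then for all $k\in(0,1)$,
\[
0<\frac{\Het_{\mathrm H}(k)}{\Het_{\mathrm H}(\gamma)}\le\sqrt{1-|k-\gamma|}.
\]
In particular, $\gamma$ is the unique global maximizer of $\Het_{\mathrm H}^2$.
\item If $\beta_1=0$, $\alpha_1q_1\ne0$ and $\gamma<\epsilon^2q_1^2/4$, then the criteria of the full model satisfy $\Het(\gamma)=0$ and $\Het(2\gamma)^2>\sup_k\Bias(k)^2$.
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:global} for the proof. In part~2 the feature is a pure confounder, yet the best split misses $\gamma$ and is selected by its heterogeneity score. A general guarantee therefore cannot assert that each split is correctly placed and labeled. We show instead that the combined criterion stays large as long as the node has a large error.

\subsection{Detecting Heterogeneity and Bias with Many Confounders}
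In an additive change point model, let $k_j=P_A(X_j\le\gamma_j)$. We measure the signal left in $A$ by
\[
\Sig(A)=\sum_{j:\,\Gamma_j\ne\emptyset}k_j(1-k_j)\bigl(\beta_j^2+\alpha_j^2q_j^2\bigr).
\]
The term $\beta_j^2$ represents effect modification, and $\alpha_j^2q_j^2$ represents confounding.

\begin{theorem}\label{thm:main}
Under A1--A3, M1 and M2, the following statements hold for every $d$ and every node $A$.
\begin{enumerate}
\item $\Delta(A)=0$ if and only if $\tau$ is almost everywhere constant on $A$ and no split has both $\E_Lp\ne\E_Rp$ and $\E_L\mu\ne\E_R\mu$.
\item $\Var_A(\tau)+b(A)^2\le C\bigl(V^3\Delta(A)^{1/4}+V\Delta(A)^{1/2}\bigr)$.
\item In a step model, $\Var_A(\tau)+b(A)^2\le CK^2\rho^{-3}\Delta(A)$.
\item In an additive change point model, $cK^{-2}\,\Sig(A)\le\Delta(A)\le CK\,\Sig(A)$.
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:main} for the proof. No minimal jump size or node volume is required, and change points may lie arbitrarily close to the boundary of the node. By part~4, confounders are detected even when their biases cancel in $b(A)$.

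The difficulty is that a split along one feature is still confounded by all the others. The proof has two steps. First, the two criteria together bound the product of the cumulative treatment imbalance and the cumulative outcome residual along each feature. An interpolation inequality transfers this bound to the product of their derivatives. Second, under M2 these same products bound the distortion that each feature causes in the marginals of the others.

\begin{proposition}\label{prop:sharp}
Under A1--A3, the following statements hold.
\begin{enumerate}
\item For each $\rho\in(0,1/4]$ there is a step model with $d=1$, $K=3$, $\epsilon=1/4$, $\kappa=1$ and $V\le4$ whose root has $\Err=2\rho/9$ and $\Delta\le256\rho^4$. Thus the exponents of $\Delta^{1/4}$ and $\rho^{-3}$ in Theorem~\ref{thm:main} are optimal.
\item For either criterion, there is a model with $d=1$ in which it vanishes for all splits of the root although $\Err>0$.
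\item If either M1 or M2 is dropped, there is a model with $d=2$ whose root has $\Delta=0$ and $\Err>0$.
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:sharp} for the proof.

\section{Finite-sample Analysis of the Tree and Forest}\label{sec:sample}
Define
\[
S=\{j:v_j>\epsilon\sqrt\nu/4\},\qquad s=|S|,\qquad \xi=\frac{(s+1)\log N+\log d}{N}.
\]
Let $S_p$ be the set of features on which $p$ depends, and let $b_0=b((0,1]^d)$ be the bias of the unadjusted comparison. We write $\|\cdot\|$ for the $L^2$ norm on the unit cube.

\begin{theorem}\label{thm:sample}
There are constants $C_0,C_1$ with the following property. Assume A1--A3, M1, M2 and $\lambda\ge C_0\xi$. Suppose that either $\nu>0$, or $\nu=0$ and the model is a step model. Put
\[
\rate=\begin{cases}
(1+V)^3\Bigl(\nu+\lambda\bigl(1+C_1V\nu^{-1}\log N\bigr)^s\Bigr)^{1/4}&\text{if }\nu>0,\\[1mm]
K^2\rho^{-3}\,\lambda\,(C_1K\log N)^s&\text{if }\nu=0.
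\end{cases}
\]
If $\rate\le1$, the tree of Section~\ref{sec:algo} satisfies the following.
\begin{enumerate}
\item \textbf{(Prediction)} $\E\|\hat\tau-\tau\|^2\le C\rate$.
\item \textbf{(Heterogeneity importance)}
\[
\E\sum_{j=1}^d\Bigl(\sqrt{\ImpH_j}-\sqrt{\Var\tau_j(X_j)}\Bigr)^2\le C\rate .
\]
\item \textbf{(Bias importance)}
\[
\E\sum_{j\notin S_p}\bigl|\ImpB_j\bigr|+\E\Bigl|\sum_{j\in S_p}\ImpB_j-b_0^2\Bigr|\le C\sqrt\rate .
\]
\item \textbf{(Change points)} In an additive change point model with $\nu=0$, let $t_j$ be the distance from $\gamma_j$ to the nearest threshold used along feature $j$, counting $0$ and $1$ as thresholds. With probability at least $1-N^{-2}$,
\[
\sum_{j:\,\Gamma_j\ne\emptyset}\bigl(\beta_j^2+\alpha_j^2q_j^2\bigr)\,t_j\le C\rate .
\]
\end{enumerate}
Parts 1--3 also hold for a forest that averages the predictions and importance scores of such trees, each built from its own random halving of $2N$ observations.
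\end{theorem}
See Appendix~\ref{app:sample} for the proof. By part~2, the features that do not modify the effect have expected total heterogeneity importance $O(\rate)$, even if they confound. The validation step thus repairs the mislabeling found in Theorem~\ref{thm:global}. Part~4 carries the location statement of \citet{ihlo} over to the fitted multivariate tree.

\begin{remark}
With $\epsilon$ and $\kappa$ fixed, substitution gives the following rates for large $N$.
\begin{enumerate}
\item In a step model with fixed $K$ and $\rho$, take $\nu=0$ and $\lambda=\log N\log(Nd)/N$. Then
\[
\rate=O\bigl((\log N)^{s+1}\log(Nd)/N\bigr).
\]
\item If $V$ is bounded and at most $s_0$ features have $v_j>0$, with $s_0$ fixed, take the same $\lambda$ and $\nu=\lambda^{1/(s_0+1)}\log N$. Provided $\nu\le1$,
\[
\rate=O\bigl(\lambda^{1/(4s_0+4)}(\log N)^{1/4}\bigr).
\]
\item If $V$ is bounded and $\log d\le N^{1/3}$, take $\lambda=N^{-1/2}$ and $\nu=1/\log N$. Then $s\le4V\sqrt{\log N}/\epsilon$ and $\rate=O((\log N)^{-1/4})$. Here all $d$ features may be confounders.
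\end{enumerate}
\end{remark}

\section{Discussion}\label{sec:disc}
\subsection{Summary}
In additive models satisfying M2, a node whose heterogeneity and bias criteria are both small has little remaining heterogeneity and little remaining bias. This justifies combining the criteria even though a single split can be misplaced. A greedy tree built from differences in means then adjusts for many confounders at once, and its heterogeneity importance converges to the variance decomposition of the treatment effect.

\subsection{Limitations and Future Work}
Our proofs use independent features, and Theorem~\ref{thm:sample} uses the threshold stopping rule; it does not cover trees stopped only by depth or leaf size. By Proposition~\ref{prop:sharp}, unrestricted interactions cannot be allowed, although special classes might be. We do not claim that the rates outside step models are optimal. Finally, part~3 of Theorem~\ref{thm:sample} determines the total bias importance of the features in $S_p$, but not its division among them.

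\begin{thebibliography}{99}
\bibitem[Athey et~al.(2019)]{athey} S.~Athey, J.~Tibshirani and S.~Wager. Generalized random forests. \emph{Annals of Statistics}, 47:1148--1178, 2019.
\bibitem[B\'enard and Josse(2025)]{benard} C.~B\'enard and J.~Josse. Variable importance for causal forests: breaking down the heterogeneity of treatment effects. \emph{Journal of Causal Inference}, 2025.
\bibitem[Chi et~al.(2022)]{chi} C.-M.~Chi, P.~Vossler, Y.~Fan and J.~Lv. Asymptotic properties of high-dimensional random forests. \emph{Annals of Statistics}, 50:3415--3438, 2022.
\bibitem[Ihlo and Behr(2026)]{ihlo} N.~A.~Ihlo and M.~Behr. Splitting the difference: interpretable causal forests for treatment effect heterogeneity and bias. arXiv:2609.16971, 2026.
\bibitem[Klusowski and Tian(2024)]{klusowski} J.~M.~Klusowski and P.~M.~Tian. Large scale prediction with decision trees. \emph{Journal of the American Statistical Association}, 119:525--537, 2024.
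\bibitem[Mazumder and Wang(2023)]{mazumder} R.~Mazumder and H.~Wang. On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114, 2023.
\bibitem[Scornet(2020)]{scornet} E.~Scornet. Trees, forests, and impurity-based variable importance. arXiv:2001.04295, 2020.
\bibitem[Wager and Athey(2018)]{wager} S.~Wager and S.~Athey. Estimation and inference of heterogeneous treatment effects using random forests. \emph{Journal of the American Statistical Association}, 113:1228--1242, 2018.
\bibitem[Xu et~al.(2026)]{xu} Z.~Xu, Y.~Cai and Y.~S.~Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.
\bibitem[Yi and Bradic(2026)]{yi} F.~Yi and J.~Bradic. Balance-guided forest for causal effect estimation. arXiv:2611.05723, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}
\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}
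\begin{proof}
Suppose a fraction $u$ of an interval $B$ lies to the left of $\gamma$, and put $\bar p_u=q_0+uq_1$. By~\eqref{eq:bias},
\begin{equation}\label{eq:Du}
D(B)=\beta_0+u\beta_1+u(1-u)q_1\,\frac{\alpha_1+(1/2-\bar p_u)\beta_1}{\bar p_u(1-\bar p_u)} .
\end{equation}

\emph{Part 1.} Apply~\eqref{eq:Du} to the unbiased pair. Its effect jump is $\beta_1$; call the jump of its main outcome $\alpha''$. Unbiasedness at $u=\gamma$ means $q_1(\alpha''+(1/2-\bar p_\gamma)\beta_1)=0$. Hence $q_1(\alpha''+(1/2-\bar p_u)\beta_1)=q_1^2(\gamma-u)\beta_1$. For $k\ge\gamma$, the right child has fraction $0$ and the left child has fraction $u=\gamma/k$, with $u-\gamma=u(1-k)$. Therefore
\[
\Het_{\mathrm H}(k)=\beta_1\sqrt{k(1-k)}\;\frac\gamma k\left[1-(1-k)\frac{u(1-u)q_1^2}{\bar p_u(1-\bar p_u)}\right].
\]
The fraction inside the bracket is $\Var_L(p)/\Var_L(T)\in[0,1]$. The bracket thus lies in $[k,1]$, and it equals $1$ at $k=\gamma$. So $\Het_{\mathrm H}(k)/\Het_{\mathrm H}(\gamma)$ is positive, and its square is at most
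\[
\frac{\gamma(1-k)}{k(1-\gamma)}=1-\frac{k-\gamma}{k(1-\gamma)}\le1-(k-\gamma).
\]
The case $k<\gamma$ follows by the reflection $x\mapsto1-x$.

\emph{Part 2.} Formula~\eqref{eq:Du} gives $\Het(\gamma)=0$. With $u=1/2$ and $\gamma<1/4$, it also gives $\Het(2\gamma)^2\ge2\gamma(1-2\gamma)\alpha_1^2q_1^2\ge\gamma\alpha_1^2q_1^2$. On the other hand,
\[
|D(B)-\beta_0|=|\alpha_1|\,\bigl|P_B(X\le\gamma\mid T=1)-P_B(X\le\gamma\mid T=0)\bigr|\le|\alpha_1|u/\epsilon .
\]
The fractions of the two children average to $\gamma$, so $\Bias(k)^2\le4\alpha_1^2\gamma^2/\epsilon^2<\gamma\alpha_1^2q_1^2$ for all $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix a node $A$ and rescale each side to $(0,1]$. The norms $\|\cdot\|_1,\|\cdot\|_2$ refer to the uniform distribution on $A$. Put
\[
\pi_a=\E_Ap_a,\qquad f_a=m_a-\E_A[p_am_a]/\pi_a .
\]
Then $|f_a|\le1$, $\E_A[p_af_a]=0$ and $\tau-D(A)=f_1-f_0$. For a feature $j$, whose index we omit when it is fixed, define
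\[
e_a(t)=\E_A[p_a\mid X_j=t],\quad h=e_1-\pi_1,\quad r_a(t)=\E_A[p_af_a\mid X_j=t],\quad u_a=r_a/e_a .
\]
Let $H,M_a,F_a$ be the integrals of $h,r_a,e_a$ from $0$ to $k$, and let $\bar F_a=\pi_a-F_a$. For the split $(j,k)$,
\begin{equation}\label{eq:z}
z_L:=D(L)-D(A)=\frac{M_1}{F_1}-\frac{M_0}{F_0},\qquad z_R:=D(R)-D(A)=\frac{M_0}{\bar F_0}-\frac{M_1}{\bar F_1}.
\end{equation}
Set
\[
Q_j(k)=kz_L^2+(1-k)z_R^2=\Het(k)^2+\Bias(k)^2,\qquad \delta_j^2=\sup_kQ_j(k),\qquad\delta=\max_j\delta_j .
\]
Then $\Delta(A)\le\delta^2\le2\Delta(A)$ and $\delta\le2$.

Let $v=v_j(I)$, where $I$ is the interior of the original side $j$. By M1 and M2, the functions $h$ and $r_a$ have total variation at most $v$ on $(0,1)$. They integrate to zero, so they are bounded there by $\min(v,1)$. It follows that $|M_a|\le\min(v,1)\min(k,1-k)$. Since $F_a\ge\epsilon k$ and $\bar F_a\ge\epsilon(1-k)$, \eqref{eq:z} yields
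\begin{equation}\label{eq:upper}
Q_j(k)\le8\epsilon^{-2}\min(k,1-k)\min(v,1)^2 .
\end{equation}

\begin{lemma}\label{lem:id}
Let $w=\pi_0r_1-\pi_1r_0$ and $W=\pi_0M_1-\pi_1M_0$. Then
\[
|HM_a|\le k(1-k)\delta_j,\qquad |W|\le\delta_j/4,\qquad e_0e_1(u_1-u_0)=w-h(r_0+r_1).
\]
\end{lemma}
\begin{proof}
From $F_1=\pi_1k+H$ and $F_0=\pi_0k-H$ we get $F_0\bar F_1-\bar F_0F_1=-H$. Substituting~\eqref{eq:z} therefore gives
\[
HM_a=-F_a\bar F_a\bigl(F_{1-a}z_L+\bar F_{1-a}z_R\bigr),\qquad W=F_0F_1z_L-\bar F_0\bar F_1z_R .
\]
The two bounds follow from $F_0+F_1=k$, $\bar F_0+\bar F_1=1-k$ and $k|z_L|+(1-k)|z_R|\le\delta_j$. The last claim is $e_0r_1-e_1r_0=(\pi_0-h)r_1-(\pi_1+h)r_0$.
\end{proof}

\begin{lemma}\label{lem:interp}
We have $\|w\|_2^2\le v_j\delta_j/4$ and $\|hr_a\|_2^2\le v_j^3\sqrt{\delta_j}$.
\end{lemma}
\begin{proof}
Let $g$ have bounded variation and integral zero on $(0,1)$, and let $G(k)=\int_0^kg$. For $t>0$, let $G_t$ be $G$ clipped to $[-t,t]$. This function is Lipschitz and vanishes at $0$ and $1$. Its derivative is $g\ind{|G|\le t}$ almost everywhere, since $g=0$ almost everywhere on $\{|G|=t\}$. Integration by parts gives
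\begin{equation}\label{eq:clip}
\int_{\{|G|\le t\}}g^2=-\int G_t\,dg\le t\,\TV(g).
\end{equation}
Take any $\theta>\delta_j/4$. With $g=w$, Lemma~\ref{lem:id} and~\eqref{eq:clip} give $\|w\|_2^2\le\theta v_j$. By the same lemma, at every point either $|H|\le\sqrt\theta$ or $|M_a|\le\sqrt\theta$. Hence
\[
\int h^2r_a^2\le v_j^2\int_{\{|H|\le\sqrt\theta\}}h^2+v_j^2\int_{\{|M_a|\le\sqrt\theta\}}r_a^2\le2v_j^3\sqrt\theta .
\]
Now let $\theta\downarrow\delta_j/4$.
\end{proof}

The next lemma handles the interplay between features.

\begin{lemma}\label{lem:proj}
For every bounded function $u$ of $X_j$,
\begin{equation}\label{eq:decouple}
\bigl|\E_A[p_au\mid X_{-j}]\bigr|\le|\E_Au|+2\kappa\|h_ju\|_1 .
\end{equation}
Moreover, $g_a:=f_a-\sum_ju_{a,j}$ satisfies
\[
\|g_a\|_2+\sum_j|\E_Au_{a,j}|\le C\sum_j\|h_jr_{a,j}\|_1 .
\]
\end{lemma}
\begin{proof}
Averaging the lower bound in M2 over the other coordinates gives $|\eta_j(t)-\eta_j(t_0)|\le\kappa|h_j(t)-h_j(t_0)|$. The upper bound in M2 then gives
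\[
|p_a(t,x_{-j})-p_a(t_0,x_{-j})|\le\kappa\bigl(|h_j(t)|+|h_j(t_0)|\bigr).
\]
Thus the left side of~\eqref{eq:decouple} is at most $|\E_Au|+\kappa\|h_ju\|_1+\kappa|h_j(t_0)|\,\|u\|_1$. Taking the infimum over $t_0$ proves~\eqref{eq:decouple}.

Fix $a$ and omit it. Since $\E_A[e_ju_j]=0$ and $e_j=\pi\pm h_j$,
\[
|\E_Au_j|\le\|h_ju_j\|_1/\epsilon\le\|h_jr_j\|_1/\epsilon^2 .
\]
By M1, $g=\E_Ag+\sum_jg_j(X_j)$ with centered components $g_j$. The definition of $u_j$ gives $\E_A[pfg_j]=\E_A[pu_jg_j]$, and we have $\E_A[pf]=0$. Consequently
\[
\epsilon\|g\|_2^2\le\E_A[pg^2]=\E_A[pfg]-\sum_j\E_A[pu_jg]=-\sum_j\E_A\bigl[pu_j(g-g_j)\bigr].
\]
Here $g-g_j=\E_A[g\mid X_{-j}]$ does not depend on $X_j$ and has $L^1$ norm at most $\|g\|_2$. By~\eqref{eq:decouple}, the right side is at most $C\|g\|_2\sum_j\|h_jr_j\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\tau-D(A)=g_1-g_0+\sum_j(u_{1,j}-u_{0,j})$, and the terms of the last sum are independent. Lemma~\ref{lem:proj} therefore gives
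\begin{equation}\label{eq:master}
\Err(A)\le C\Bigl(\sum_{a,j}\|h_jr_{a,j}\|_1\Bigr)^2+C\sum_j\|u_{1,j}-u_{0,j}\|_2^2 .
\end{equation}

\emph{Part 2.} Lemmas~\ref{lem:id} and~\ref{lem:interp} give
\[
\|h_jr_{a,j}\|_1\le v_j^{3/2}\delta^{1/4},\qquad\|u_{1,j}-u_{0,j}\|_2^2\le C\bigl(v_j\delta+v_j^3\sqrt\delta\bigr).
\]
Inserting these into~\eqref{eq:master} yields $\Err(A)\le C(V^3\sqrt\delta+V\delta)$, and $\delta^2\le2\Delta(A)$.

\emph{Part 1.} Let $\tilde\mu_j=\mu_j-\E_A\mu_j$ and $U_j(k)=\int_0^k\tilde\mu_j$. The stated condition on the splits says that $H_jU_j\equiv0$ for all $j$.

If $\Delta(A)=0$, then $\tau$ is constant by part~2. Lemmas~\ref{lem:interp} and~\ref{lem:proj} give $h_ju_{a,j}=0$ and $g_a=0$ almost everywhere, as well as $\E_Au_{a,j}=0$. Hence $u_{a,j}=\tilde\mu_j$ and $M_{a,j}=\pi_aU_j$. Lemma~\ref{lem:id} now gives $H_jU_j\equiv0$.

Conversely, let $\tau$ be constant and $H_jU_j\equiv0$ for all $j$. The proof of Lemma~\ref{lem:interp}, with $\tilde\mu_j$ in place of $r_a$, gives $h_j\tilde\mu_j=0$ almost everywhere. By~\eqref{eq:decouple}, $\E_A[p_a\tilde\mu_j\mid X_{-j}]=0$. It follows that $f_a=\sum_j\tilde\mu_j$ and $r_{a,j}=e_{a,j}\tilde\mu_j=\pi_a\tilde\mu_j$, so $M_{a,j}=\pi_aU_j$. At each $k$, either $U_j=0$, or $H_j=0$ and $F_a=\pi_ak$. In both cases~\eqref{eq:z} gives $z_L=z_R=0$.

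\emph{Part 3.} A feature with no change point inside its side has $h=r_a=0$. The other sides are cut into at most $2K$ pieces in total, on each of which $h$, $e_a$ and $r_a$ are constant. On a piece $J$ of length $t$, the function $HM_a$ is a quadratic polynomial with leading coefficient $hr_a$. Its second difference at the endpoints and the midpoint gives
\[
|hr_a|\,t^2\le8\sup_J|HM_a| .
\]
If $J$ is an end piece, Lemma~\ref{lem:id} bounds the supremum by $t\delta_j$. Moreover, for the split at the inner endpoint of $J$, the child with side $J$ has $z=u_1-u_0$ in~\eqref{eq:z}. Thus
\begin{equation}\label{eq:end}
t\,|hr_a|\le8\delta_j,\qquad t\,(u_1-u_0)^2\le\delta_j^2\qquad\text{on an end piece.}
\end{equation}
Any other piece has $t\ge\rho$. There Lemma~\ref{lem:id} gives $|hr_a|\le2\delta/t^2$ and $|w|\le\delta/(2t)$, and hence $|u_1-u_0|\le C\delta/t^2$. Summing over the pieces,
\begin{equation}\label{eq:steps}
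\sum_{a,j}\|h_jr_{a,j}\|_1\le CK\delta/\rho,\qquad\sum_j\|u_{1,j}-u_{0,j}\|_2^2\le CK\delta^2/\rho^3 .
\end{equation}
The claim follows from~\eqref{eq:master}.

\emph{Part 4, lower bound.} Fix $j$ with $0<k_j<1$. After a reflection we may assume $k_j\le1/2$. Write $\phi^-,\phi^+$ for the values of a function on the left and right piece, and $[\phi]=\phi^--\phi^+$. Let $g_{a,j}$ be the centered $j$th component of $g_a$, so that
\[
\|g_{a,j}\|_2^2=k_j(1-k_j)\bigl([m_{a,j}]-[u_a]\bigr)^2 .
\]
Put $\zeta=(\delta+\|g_{0,j}\|_2+\|g_{1,j}\|_2)/\sqrt{k_j}$. Then $|[m_{a,j}]-[u_a]|\le\sqrt2\,\zeta$, and~\eqref{eq:end} gives $|u_1^\pm-u_0^\pm|\le\zeta$. Hence $|\beta_j|\le C\zeta$ and $|[u_a]-\alpha_j|\le C\zeta$.

Now evaluate~\eqref{eq:z} at $k=2k_j$:
\[
z_L=u_1^+-u_0^++\theta_1[u_1]-\theta_0[u_0],\qquad\theta_a=\frac{e_a^-}{e_a^-+e_a^+}.
\]
We have $|z_L|\le\delta/\sqrt{2k_j}\le\zeta$. This includes the case $k=1$, where $z_L=0$. Also,
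\[
|\theta_1-\theta_0|=\frac{|[h]|}{(e_1^-+e_1^+)(e_0^-+e_0^+)}\ge|[h]|\ge|q_j|/\kappa,
\]
because the two factors in the denominator sum to $2$. Therefore $|\alpha_jq_j|\le C\zeta$. Summing over $j$, and using Lemma~\ref{lem:proj} and~\eqref{eq:steps},
\[
\Sig(A)\le C\bigl(K\delta^2+\|g_0\|_2^2+\|g_1\|_2^2\bigr)\le CK^2\delta^2 .
\]

\emph{Part 4, upper bound.} For any node $B$, with its own fractions $k_j$,
\[
|\Cov_B(p,m_{a,j})|\le k_j(1-k_j)\bigl(|\alpha_jq_j|+|\beta_j|\bigr).
\]
So $b(B)^2\le CK\,\Sig(B)$ by~\eqref{eq:bias} and Cauchy--Schwarz. Since $z_L=\E_L\tau-\E_A\tau+b(L)-b(A)$, and likewise for $R$,
\[
Q_j(k)\le3\Var_A(\tau)+CK\bigl(\Sig(A)+k\,\Sig(L)+(1-k)\Sig(R)\bigr).
\]
Finally, $\Var_A(\tau)\le\Sig(A)$, and $k\,\Sig(L)+(1-k)\Sig(R)\le\Sig(A)$ by concavity of $t(1-t)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
\emph{Part 1.} Let $\psi=\ind{(1/2-\rho,1/2]}-\ind{(1/2,1/2+\rho]}$, $p=\eta_1=1/2+\psi/4$ and $m_a=1/2+\psi/(8p_a)$. Then $m_a\in[0,1]$, $V=11/3$, $\pi_a=1/2$ and $r_a=\psi/8$. The root has $D=0$, while $\tau=-\psi^2/3$. Hence $\Err=2\rho/9$. Since $M_0=M_1=H/2$, \eqref{eq:z} gives
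\[
z_L=-H^2/(F_0F_1),\qquad z_R=-H^2/(\bar F_0\bar F_1).
\]
Here $|H|\le\rho/4$, and $H$ vanishes outside $[1/4,3/4]$. On that interval $F_a,\bar F_a\ge1/16$. Thus $|z_L|,|z_R|\le16\rho^2$ and $\Delta\le256\rho^4$.

\emph{Part 2.} For $\Het$, use Section~\ref{sec:example}. For $\Bias$, take a constant $p$ and any $\tau$ with positive variance.

\emph{Part 3.} Let $\sigma_j=1$ if $x_j\le1/2$ and $\sigma_j=-1$ otherwise. Without M1, take $p=m_0=1/2$ and $m_1=(1+\sigma_1\sigma_2)/2$, so that all $r_{a,j}$ vanish. Without M2, take
\[
p=\frac12+\frac{\sigma_1\sigma_2}4,\qquad m_1=\frac12+\frac{\sigma_1+\sigma_2}{12},\qquad m_0=\frac12+\frac{\sigma_1+\sigma_2}4 .
\]
Then $e_{a,j}=1/2$ and $r_{0,j}=r_{1,j}=\sigma_j/16$. In both models $\tau$ is not constant, while~\eqref{eq:z} gives $z_L=z_R=0$ for every split.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}\label{app:sample}
Let $\mathcal B$ be the family of rectangles that restrict at most one coordinate outside $S$. In the next lemma, $P_N$, $\widehat D$ and $\langle\cdot\rangle$ may refer to either sample.

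\begin{lemma}\label{lem:conc}
There is $C_2\ge1$ such that, with probability at least $1-N^{-2}$, every $B\in\mathcal B$ satisfies:
\begin{enumerate}
\item[(i)] $\bigl|\sqrt{P_N(B)}-\sqrt{|B|}\bigr|\le C\sqrt\xi$.
\item[(ii)] If $|B|\ge C_2\xi$, then $P_N(B)$ and $P_N(B,T=a)$ have relative errors at most $C\sqrt{\xi/|B|}\le1/2$.
\item[(iii)] $\bigl(|B|+P_N(B)\bigr)\bigl[(\widehat D(B)-D(B))^2+(\langle\tau\rangle_B-\E_B\tau)^2\bigr]\le C\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z$ be one of the $[0,1]$-valued variables $1$, $T$, $1-T$, $TY$, $(1-T)Y$ and $(1+\tau(X))/2$. At most $d(N+1)^{2(s+1)}$ members of $\mathcal B$ have all endpoints in $\{0,1/N,\dots,1\}$. By Bernstein's inequality and a union bound, with the stated probability all of them satisfy
\[
|(P_N-P)(Z\ind B)|\le C\bigl(\sqrt{|B|\xi}+\xi\bigr).
\]
Any $B\in\mathcal B$ lies between two such rectangles, the inner one possibly empty, whose volumes differ by at most $2(s+1)/N\le2\xi$. As $Z\ge0$, the bound extends to $B$. Claims (i) and (ii) follow, using $P(B,T=a)\ge\epsilon|B|$. Claim (iii) follows by taking ratios if $|B|\ge C_2\xi$, and by boundedness otherwise.
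\end{proof}

From now on, $C_0$ is taken large in terms of the constants of Lemma~\ref{lem:conc}.

\begin{lemma}\label{lem:tree}
On the event of Lemma~\ref{lem:conc} for the training sample:
\begin{enumerate}
\item[(a)] Every executed split $(j,k)$ has $j\in S$, $Q_j(k)>\nu/4$ and $Q_j(k)\ge\delta_j^2/20$. Both children have volume at least $C_2\xi\ge1/N$.
\item[(b)] Every leaf satisfies $|A|\Delta(A)\le8(\lambda+\nu|A|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction from the root, so let $A$ restrict only coordinates in $S$. For any split of $A$, put $G=|A|Q_j(k)$ and, on the training sample,
\[
\widehat G=\sum_{B\in\{L,R\}}P_N(B)\bigl(\widehat D(B)-\widehat D(A)\bigr)^2 .
\]
By (i), (iii) and the triangle inequality, $|\widehat G^{1/2}-G^{1/2}|\le C\sqrt\xi$. An admissible split has $\widehat\Delta\le\widehat G\le2\widehat\Delta$, and therefore
\begin{equation}\label{eq:compare}
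\widehat\Delta/2-C\xi\le G\le4\widehat\Delta+C\xi .
\end{equation}
An inadmissible split has a child of volume below $C_2\xi$ by (ii), so $G\le C\xi$ by~\eqref{eq:upper}. Also, (i) gives $|A|/2-C\xi\le n_A/N\le2|A|+C\xi$.

If $A$ is a leaf, every split thus has $G\le4\lambda+8\nu|A|+C\xi$, which proves (b). An executed split has $G\ge(\lambda+\nu|A|)/4$, and so $Q_j(k)>\nu/4$. By~\eqref{eq:upper}, this forces $v_j>\epsilon\sqrt\nu/4$ and $\min(|L|,|R|)\ge\epsilon^2\lambda/32\ge C_2\xi$. Finally, the executed split maximizes $\widehat\Delta$ along feature $j$ and has $\widehat\Delta>C_0\xi$. Hence $|A|\delta_j^2\le5\widehat\Delta$ and $G\ge\widehat\Delta/4$ by~\eqref{eq:compare}.
\end{proof}

\begin{lemma}\label{lem:leaves}
On the same event, the number $\ell$ of leaves is at most $(1+C_1V\nu^{-1}\log N)^s$ if $\nu>0$, and at most $(C_1K\log N)^s$ in a step model.
\end{lemma}
\begin{proof}
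Let $I_j(x)$ be side $j$ of the leaf containing $x$. Then
\[
\ell=\int\prod_{j\in S}|I_j(x)|^{-1}\,dx,\qquad 1\le|I_j(x)|^{-1}\le N .
\]
We will find functions $\phi_j$ and a number $\Lambda$ such that $|\{\phi_j>t\}|\le\Lambda/t$ for all $t>0$, and $|I_j(x)|^{-1}\le\max(1,\phi_j(x_j))$ almost everywhere. It then follows that
\[
\ell\le\prod_{j\in S}\Bigl(1+\int_1^N|\{\phi_j>t\}|\,dt\Bigr)\le(1+\Lambda\log N)^s .
\]
If $|I_j(x)|<1$, consider the last split along $j$ on the path to $x$. Let $I$ be the interior of the side that it cuts.

\emph{The case $\nu>0$.} Lemma~\ref{lem:tree}(a) and~\eqref{eq:upper} give $\min(k,1-k)\ge c\nu/v_j(I)$. We may therefore take
\[
\phi_j(t)=\frac C\nu\sup\Bigl\{\frac{v_j(I')}{|I'|}:\ I'\subset(0,1)\text{ an open interval containing }t\Bigr\}.
\]
The variations over disjoint intervals sum to at most $v_j$. The Vitali covering lemma, used as for the Hardy--Littlewood maximal function, gives $\Lambda=CV/\nu$.

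\emph{Step models.} We claim that $|I_j(x)|\ge c\dist(x_j,\Gamma_j)$, which allows $\phi_j=C/\dist(\cdot,\Gamma_j)$ and $\Lambda=CK$. The claim is clear if the closure of $I_j(x)$ meets $\Gamma_j$. Otherwise, since $Q_j(k)>0$ forces $I$ to contain a change point, $I_j(x)$ lies in an end piece of the side being cut. It suffices to show that it occupies a fraction at least $c$ of that piece.

Rescale and, if necessary, reflect, so that the piece is $(0,t]$ and $I_j(x)$ is the left side $(0,k]$. For $k\le t$ the value $z_L$ is constant, with $tz_L^2\le\delta_j^2$. By~\eqref{eq:z},
\[
z_R=\frac{k\,\chi(k)}{\bar F_0\bar F_1},
\]
where $\chi=r_0\bar F_1-r_1\bar F_0$ is affine on $(0,t]$. For $k\le t/2$ we have $\epsilon^2/4\le\bar F_0\bar F_1\le1$ and $|z_R|\le\sqrt2\,\delta_j$. Evaluating at $t/4$ and $t/2$ shows that $|\chi|\le C\delta_j/t$ on all of $(0,t/2]$. Hence $Q_j(k)\le C(k/t)\delta_j^2$ for $k\le t/2$. The executed split has $Q_j(k)\ge\delta_j^2/20>0$, so $k\ge ct$.
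\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
The quantities in parts 1--3 are always bounded by $CN$, since the tree has at most $N$ inner nodes. As $\rate\ge1/N$, the exceptional events of Lemma~\ref{lem:conc} contribute at most $C\rate$ to their expectations. We work outside these events. Empirical quantities now refer to the validation sample, and $\|\cdot\|_N$ is its $L^2$ norm. By Lemma~\ref{lem:leaves} and $\rate\le1$, we have $\xi\ell\le\lambda\ell\le\rate$.

\emph{Part 1.} Let $\tilde\tau$ equal $D(A)$ on each leaf $A$. Lemma~\ref{lem:tree}(b) gives $\sum_{A\text{ leaf}}|A|\Delta(A)\le8(\lambda\ell+\nu)$. For $\nu>0$, use part~2 of Theorem~\ref{thm:main}, $\Delta\le4$ and Jensen's inequality. For $\nu=0$, use part~3. In either case, on the training event,
\begin{equation}\label{eq:approx}
\|\tilde\tau-\tau\|^2=\sum_{A\text{ leaf}}|A|\,\Err(A)\le C\rate .
\end{equation}
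By (iii), $\|\hat\tau-\tilde\tau\|^2+\|\hat\tau-\tilde\tau\|_N^2\le C\xi\ell$, which proves part~1. Since $\tilde\tau$ is independent of the validation sample, $\E\|\tilde\tau-\tau\|_N^2=\E\|\tilde\tau-\tau\|^2$. Thus also
\begin{equation}\label{eq:emp}
\E\|\hat\tau-\tau\|_N^2\le C\rate .
\end{equation}

\emph{Part 2.} For a function $\phi$, let $Z_j(\phi)$ be the vector with entries $\sqrt{P_N(B)}\,(\langle\phi\rangle_B-\langle\phi\rangle_A)$, where $A$ runs over the nodes split along $j$ and $B$ over their children. Then $\ImpH_j=|Z_j(\hat\tau)|^2$. The variance decomposition along the tree gives
\begin{equation}\label{eq:anova}
\sum_j|Z_j(\phi)|^2\le\|\phi\|_N^2 .
\end{equation}
In particular, $\sum_j|Z_j(\hat\tau)-Z_j(\tau)|^2\le\|\hat\tau-\tau\|_N^2$. Let $Z_j^\circ$ have the entries $\sqrt{|B|}\,(\E_B\tau-\E_A\tau)$. By (i) and (iii), $\sum_j|Z_j(\tau)-Z_j^\circ|^2\le C\xi\ell$.

A split along $j$ changes the conditional mean of $\tau_j$ and of no other component. Hence $|Z_j^\circ|^2$ is the variance of the leafwise mean of $\tau_j$, that is,
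\[
|Z_j^\circ|^2=\Var\tau_j-\sum_{A\text{ leaf}}|A|\Var_A(\tau_j).
\]
It follows that
\[
\sum_j\bigl(\sqrt{\Var\tau_j}-|Z_j^\circ|\bigr)^2\le\sum_{A\text{ leaf}}|A|\Var_A(\tau)\le\|\tilde\tau-\tau\|^2 .
\]
The triangle inequality, \eqref{eq:approx} and~\eqref{eq:emp} prove part~2.

\emph{Part 3.} Since $\hat b=0$ at the leaves, the bias scores telescope to $\sum_j\ImpB_j=\hat b((0,1]^d)^2$. For every node $B$,
\begin{equation}\label{eq:bhat}
\hat b(B)-b(B)=\bigl(\widehat D(B)-D(B)\bigr)-\bigl(\langle\tau\rangle_B-\E_B\tau\bigr)+\langle\tau-\hat\tau\rangle_B .
\end{equation}
As $|b|,|\hat b|\le2$, this gives $\E|\sum_j\ImpB_j-b_0^2|\le C\sqrt\rate$. It remains to bound the sum of $|\Bias^v(A)|$ over the nodes split along features $j\notin S_p$.

For such a node, put $\hat k=P_N(L)/P_N(A)$ and $\Theta=\widehat D(A)-\hat k\widehat D(L)-(1-\hat k)\widehat D(R)$. Then $\hat k\,\hat b(L)+(1-\hat k)\hat b(R)=\hat b(A)-\Theta$, and so
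\begin{equation}\label{eq:two}
|\Bias^v(A)|\le4P_N(A)|\Theta|+P_N(A)\hat k(1-\hat k)\bigl(\hat b(L)-\hat b(R)\bigr)^2 .
\end{equation}
Because $p$ does not depend on $x_j$, \eqref{eq:bias} and M1 give $b(L)=b(R)$. By~\eqref{eq:bhat}, (iii) and~\eqref{eq:anova}, the second terms in~\eqref{eq:two} sum to at most $C\xi\ell+C\|\hat\tau-\tau\|_N^2$.

For the first terms, let $\hat k_a$ be the fraction of the arm-$a$ observations in $A$ that fall into $L$. Let $y_a(A)$ be the mean outcome of arm $a$ in $L$ minus that in $R$. Then
\[
\Theta=(\hat k_1-\hat k)\,y_1(A)-(\hat k_0-\hat k)\,y_0(A).
\]
All three fractions have the same population value $k$. Put $\omega_A=\min(|L|,|R|)$. Applying (ii) to $A$ and its smaller child gives $P_N(A)|\hat k_a-\hat k|\le C\sqrt{\xi\omega_A}$. Moreover, the variance decomposition of $Y$ within arm $a$, together with (ii), gives
\[
\sum_A\omega_A\,y_a(A)^2\le C\sum_A\frac{P_N(L,T=a)\,P_N(R,T=a)}{P_N(A,T=a)}\,y_a(A)^2\le C .
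\]
By Cauchy--Schwarz, the first terms in~\eqref{eq:two} sum to at most $C\sqrt{\xi\ell}$. With~\eqref{eq:emp}, this proves part~3.

\emph{Part 4.} Only the training event is needed. Let $t_j>0$. Every leaf meeting the hyperplane $\{x_j=\gamma_j\}$ extends at least $t_j$ to both sides of it, and the cross-sections of these leaves have total measure one. Therefore $\sum_{A\text{ leaf}}|A|k_j(1-k_j)\ge t_j/2$. Part~4 of Theorem~\ref{thm:main} and Lemma~\ref{lem:tree}(b) yield
\[
\sum_j\bigl(\beta_j^2+\alpha_j^2q_j^2\bigr)t_j\le2\sum_{A\text{ leaf}}|A|\,\Sig(A)\le CK^2\lambda\ell\le C\rate .
\]

\emph{Forests.} The losses in parts 1--3 are convex in the predictions and importance scores. For part~2 this holds because $t\mapsto(\sqrt t-\sigma)^2$ is convex for $\sigma\ge0$. Jensen's inequality transfers the bounds from the trees to their average.
\end{proof}

\end{document}
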